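\documentclass[onecolumn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Sample and Threshold without Tail Bounds: \\ A short proof of privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A histogram can be made differentially private by sampling its contributors and withholding the small counts.
Bharadwaj and Cormode proved an explicit $(\epsilon,\delta)$ guarantee for this mechanism by locating the outputs of large privacy loss, applying a Chernoff--Hoeffding bound to them, and finding the worst input through a case analysis.
We derive the same guarantee from one pointwise inequality between binomial probabilities, which reduces to $e^x\ge 1+x$.
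The proof has no bad event, no tail bound and no search for a worst input.
With no further work, it also improves $\delta$ by a factor that grows linearly with the threshold.
\end{abstract}

\section{\uppercase{Introduction}}

Systems that gather statistics from user devices commonly hear from only a random subset of the users, and commonly suppress any value that few users report.
Neither step is differentially private with useful parameters, but their combination is \citep{LQS12,Zhu20}.
For histograms, the main theorem of \citet{BC21} gives a closed-form guarantee in terms of the sampling rate and the threshold.
This guarantee underlies their heavy hitter and quantile protocols, as well as the Nebula system of \citet{Nebula}.

The shortest earlier proof that we know of is the original one, which Nebula also follows.
It considers a bucket held by $k$ clients, and solves for the sampled counts at which the likelihood ratio exceeds $e^\epsilon$.
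It checks that these lie above the mean, so that they form a binomial tail.
That tail must then be bounded for every $k$, which takes two cases: stochastic monotonicity for small $k$, and the Chernoff--Hoeffding bound for large $k$.

In this paper, we show that these steps can be skipped.
We charge the privacy violation at each count $v$ directly to the probability of $v$ under a second binomial distribution.
The charge carries a discount $\rho^v$, where $\rho\le1$ does not depend on $k$.
Every released count is at least the threshold $\tau$, and probabilities sum to one, so the total is at most $\rho^\tau$.
This is exactly the bound of Bharadwaj and Cormode.

\paragraph{Our contributions.}
\begin{itemize}
\itemsep0em
\item We prove the sample-and-threshold theorem, with its original constants and over its full parameter range, from the binomial formula and $e^x\ge1+x$ (Section~\ref{sec:main}).
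\item We read off a smaller value of $\delta$ from the same proof (Section~\ref{sec:sharper}).
\item We confirm that the theorem concerns adding or removing a client, by showing that its constants fail when a client's value is replaced. We give a valid bound for that setting too (Section~\ref{sec:replace}).
\end{itemize}

\section{\uppercase{Preliminaries}}

A dataset is a finite collection of clients, each of whom holds one bucket from $[B]$.
Two datasets are \emph{neighbors} if one is obtained from the other by adding a client.
A mechanism $\mech$ satisfies $(\epsilon,\delta)$-differential privacy (DP) if
\[
\Pr[\mech(D)\in S]\le e^\epsilon\Pr[\mech(D')\in S]+\delta
\]
for all neighbors $D,D'$, in either order, and all sets $S$ of outputs \citep{DR14}.
This is the neighbor relation analyzed in the proof of \citet{BC21}, and the one stated by \citet{Nebula}.

\paragraph{The mechanism.}
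Sample-and-threshold has two fixed parameters, a rate $0<p<1$ and a threshold $\tau>0$.
It samples every client independently with probability $p$.
For each bucket, it releases the number of sampled holders if this number is at least $\tau$, and the symbol $\bot$ otherwise.

\paragraph{Notation.}
Write $b_{k,p}(v)=\binom kv p^v(1-p)^{k-v}$, which is zero for $v>k$.
For $\epsilon>0$, define $q\in(p,1)$ by
\begin{equation}
1-q=e^{-\epsilon}(1-p).
\label{eq:q}
\end{equation}
The relative entropy $\KL(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$ is nonnegative, and by \eqref{eq:q} its second term is $-\epsilon(1-q)$. Hence
\begin{equation}
\rho:=\exp\left(-\frac{\KL(q\|p)}{q}\right)=\frac pq\,e^{\epsilon(1-q)/q}\le1 .
\label{eq:rho}
\end{equation}

\section{\uppercase{Privacy of Sampled Histograms}}

\subsection{Main Result}
\label{sec:main}

We first bound the amount by which a single count can violate $\epsilon$-DP.

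\begin{lemma}
\label{lem:point}
For all integers $k\ge1$ and $0\le v\le k$,
\[
b_{k,p}(v)-e^\epsilon\,b_{k-1,p}(v)\;\le\;\rho^v\,b_{k,q}(v).
\]
\end{lemma}

\begin{proof}
Let $t=\frac{v-qk}{(1-q)k}\le1$ and $\lambda=\frac{\epsilon(1-q)k}{q}>0$.
Substituting \eqref{eq:q} and \eqref{eq:rho} into the binomial formula gives
\[
\frac{e^\epsilon\,b_{k-1,p}(v)}{b_{k,p}(v)}=\frac{k-v}{(1-q)k}=1-t,
\qquad\qquad
\frac{\rho^v\,b_{k,q}(v)}{b_{k,p}(v)}=e^{\epsilon v(1-q)/q}\,e^{-\epsilon(k-v)}=e^{\lambda t}.
\]
So the claim is that $t\le e^{\lambda t}$.
Since $e^{\lambda t}\ge1+\lambda t\ge(1+\lambda)t$, we even have $t\le e^{\lambda t}/(1+\lambda)$.
\end{proof}

Summing the lemma over the released counts gives Theorem~1 of \citet{BC21}.

\begin{theorem}
\label{thm:main}
If $e^{-\epsilon}\le1-p$, then sample-and-threshold satisfies $(\epsilon,\delta)$-DP with
\[
\delta=\exp\left(-\frac{\tau}{q}\,\KL(q\|p)\right)=\rho^\tau,
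\qquad\text{where } q=1-e^{-\epsilon}(1-p).
\]
\end{theorem}

\begin{proof}
Let $D$ be $D'$ plus one client, whose bucket has $k$ holders in $D$.
The other entries of the output are independent of this bucket's entry, and have the same joint law under both inputs.
Conditioning on them, it suffices to compare the laws $P$ and $P'$ of this one entry under $D$ and $D'$, on any set $S$.

The extra client goes unsampled with probability $1-p$, so $P(S)\ge(1-p)P'(S)\ge e^{-\epsilon}P'(S)$.
This is one direction.
For the other, an extra client cannot lower the count, so $P(\bot)\le P'(\bot)$.
Every other outcome is a count $v$ with $\tau\le v\le k$, for which $P(v)=b_{k,p}(v)$ and $P'(v)=b_{k-1,p}(v)$.
By Lemma~\ref{lem:point},
\begin{equation}
P(S)-e^\epsilon P'(S)\;\le\sum_{\tau\le v\le k}\rho^v\,b_{k,q}(v)\;\le\;\rho^\tau .
\label{eq:sum}
\end{equation}
\end{proof}

This completes the main argument, and nothing below is needed for it.

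\paragraph{Remark.}
The proof explains the form of the bound.
By \eqref{eq:q}, lowering the sampling rate from $q$ to $p$ contributes a factor $e^\epsilon$ for each unsampled client, and a factor $p/q$ for each sampled one.
Privacy is exactly at its limit ($t=0$) when there are $(1-q)/q$ unsampled clients per sampled client.
At that point each sampled client accounts for a factor of $(p/q)e^{\epsilon(1-q)/q}=\rho$, whatever the value of $k$.

\subsection{A Sharper Bound}
\label{sec:sharper}

The proof of Lemma~\ref{lem:point} gave a factor $1+\lambda$ that we have not yet used.

\begin{corollary}
\label{cor:sharper}
Theorem~\ref{thm:main} remains true with $\displaystyle\delta=\frac{\rho^\tau}{1+\epsilon\tau(1-q)/q}$.
\end{corollary}

\begin{proof}
Each term of the sum in \eqref{eq:sum} may be divided by $1+\lambda$.
The sum is empty unless $k\ge\tau$, and in that case $\lambda\ge\epsilon\tau(1-q)/q$.
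\end{proof}

\paragraph{Numeric Example.}
Take the setting $\epsilon=1$, $p=(1-e^{-1})/6\approx0.105$ and $\tau=20$ used by \citet{BC21}.
Then $q\approx0.671$ and $\ln(1/\rho)\approx1.361$.
Theorem~\ref{thm:main} gives $\delta\approx1.5\times10^{-12}$, and Corollary~\ref{cor:sharper} lowers this to about $1.4\times10^{-13}$.

\subsection{Replacing a Client's Value}
\label{sec:replace}

The preliminaries of \citet{BC21} describe neighbors in words that could also mean that one client moves to a different bucket.
Such a move changes two counts, whereas their proof, like ours, changes one.
The next lemma shows that no proof can give the same constants for this relation, and that a larger $\epsilon$ suffices.

\begin{lemma}
\label{lem:replace}
Suppose instead that neighbors differ by replacing one client's value.
\begin{enumerate}
\itemsep0em
\item[(a)] If $e^{-\epsilon}\le1-p$, then sample-and-threshold satisfies $\bigl(\epsilon+\ln\frac1{1-p},\,\rho^\tau\bigr)$-DP, and hence $(2\epsilon,\rho^\tau)$-DP.
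\item[(b)] For $p=1/2$, $\epsilon=\ln2$ and all sufficiently large $\tau$ divisible by $5$, it does not satisfy $(\epsilon,\rho^\tau)$-DP, even though $e^{-\epsilon}\le 1-p$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\section{\uppercase{Related work}}

\paragraph{Sampling and suppression.}
\citet{LQS12} showed that sampling followed by a safe form of $k$-anonymization is differentially private.
The condition $e^{-\epsilon}\le1-p$ and the parameter $q$ already appear in their analysis, which expresses $\delta$ as a maximum of binomial tails over the number of holders.
\citet{GHLP12} obtain privacy from sampling for the wider class of crowd-blending mechanisms.
\citet{Zhu20} analyze heavy hitter discovery with samples of fixed size, treating rare and popular prefixes separately.
The closest work to ours is that of \citet{BC21}, to whom Theorem~\ref{thm:main} is due.
The reduction to one bucket and the ratio $b_{k-1,p}(v)/b_{k,p}(v)$ are common to their proof, that of Li et al., and ours.
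The difference lies in everything after that ratio.

\paragraph{Exponential bounds.}
Comparing $b_{k,p}$ with $b_{k,q}$ is exponential tilting, the classical idea behind the bounds of \citet{Chernoff52} and \citet{Hoeffding63}.
Bounding the privacy violation itself by an exponential, rather than bounding the probability of a large privacy loss, is also a known device.
\citet[Proposition~12]{CKS20} use it to convert R\'enyi DP to approximate DP, and likewise gain over the tail bound.
They take an exponential of the privacy loss, which here is infinite at $v=k$, whereas we take an exponential of the count.
What we add is Lemma~\ref{lem:point}, in which the tilt and the discount $\rho^v$ are matched so that one inequality covers every $k$ and $v$.
We have not found this inequality, or Corollary~\ref{cor:sharper}, in earlier work.

\section{\uppercase{Concluding Remarks}}

The privacy of sample-and-threshold rests on one fact: the violation of $\epsilon$-DP at a count $v$ is at most $\rho^v$ times a probability mass function.
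The threshold enters the bound only at the last step, to replace $\rho^v$ by $\rho^\tau$.
Since Theorem~\ref{thm:main} is unchanged, the heavy hitter and quantile guarantees that follow from it by composition are unchanged too, and they can use the smaller $\delta$ of Corollary~\ref{cor:sharper}.
It would be interesting to find an equally short argument that gives the best exponent when a client's value is replaced.

\begin{thebibliography}{9}

\bibitem[Bharadwaj and Cormode(2021)]{BC21}
Bharadwaj, A. and Cormode, G. (2021).
Sample and threshold differential privacy: Histograms and applications.
arXiv:2112.05693.

\bibitem[Canonne et~al.(2020)]{CKS20}
Canonne, C.~L., Kamath, G., and Steinke, T. (2020).
The discrete Gaussian for differential privacy.
In \emph{NeurIPS}. arXiv:2004.00010.

\bibitem[Chernoff(1952)]{Chernoff52}
Chernoff, H. (1952).
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
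\emph{Annals of Mathematical Statistics}, 23(4):493--507.

\bibitem[Dwork and Roth(2014)]{DR14}
Dwork, C. and Roth, A. (2014).
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407.

\bibitem[Gehrke et~al.(2012)]{GHLP12}
Gehrke, J., Hay, M., Lui, E., and Pass, R. (2012).
Crowd-blending privacy.
In \emph{CRYPTO}.

\bibitem[Hoeffding(1963)]{Hoeffding63}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30.

\bibitem[Li et~al.(2012)]{LQS12}
Li, N., Qardaji, W., and Su, D. (2012).
On sampling, anonymization, and differential privacy: Or, $k$-anonymization meets differential privacy.
In \emph{ASIACCS}. arXiv:1101.2604.

\bibitem[Shamsabadi et~al.(2025)]{Nebula}
Shamsabadi, A.~S., Snyder, P., Giles, R., Bellet, A., and Haddadi, H. (2025).
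Nebula: Efficient, private and accurate histogram estimation.
In \emph{ACM CCS}. arXiv:2409.09676.

\bibitem[Zhu et~al.(2020)]{Zhu20}
Zhu, W., Kairouz, P., McMahan, B., Sun, H., and Li, W. (2020).
Federated heavy hitters discovery with differential privacy.
In \emph{AISTATS}. arXiv:1902.08534.

\end{thebibliography}

\appendix

\section{Deferred proof}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
(a) Let $D_1$ and $D_2$ differ in one client's value, and let $D_0$ omit that client.
The client goes unsampled with probability $1-p$, so $\Pr[\mech(D_2)\in S]\ge(1-p)\Pr[\mech(D_0)\in S]$.
Combining this with Theorem~\ref{thm:main},
\[
\Pr[\mech(D_1)\in S]\le e^\epsilon\Pr[\mech(D_0)\in S]+\rho^\tau\le\frac{e^\epsilon}{1-p}\Pr[\mech(D_2)\in S]+\rho^\tau .
\]

(b) Here $q=3/4$ and $\rho=\frac23\cdot2^{1/3}$, so $\rho^5<0.419$.
Let $\tau=5s$.
Use two buckets, with $(7s,\,12s-1)$ holders in $D_1$ and $(7s-1,\,12s)$ holders in $D_2$.
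Let $H$ be the output in which both counts equal $5s$, and put
\[
w_s=b_{7s,1/2}(5s)\,b_{12s,1/2}(5s)=\frac{(12s)!}{(5s)!\,(5s)!\,(2s)!}\,2^{-19s}.
\]
Since $b_{k-1,1/2}(v)=2(1-v/k)\,b_{k,1/2}(v)$, we have
\[
\Pr[\mech(D_1)=H]-e^\epsilon\Pr[\mech(D_2)=H]=\frac76\,w_s-2\cdot\frac47\,w_s=\frac{w_s}{42}.
\]
By Stirling's formula, as $s\to\infty$,
\[
w_s^{1/s}\;\longrightarrow\;\frac{12^{12}}{5^{10}\,2^{21}}=\frac{2^3\,3^{12}}{5^{10}}>0.435 .
\]
Hence $w_s/42>\rho^{5s}=\rho^\tau$ for all sufficiently large $s$.
\end{proof}

\end{document}
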